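\documentclass[12pt]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Tight frames of least coherence and least energy]{Tight Frames of Least Coherence and Least Energy Beyond the Welch Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When $d$ is even, no $2d$ vectors in $\R^d$ form an equiangular tight frame. We show that every unit norm tight frame of this size has coherence at least $1/\sqrt{2d-2}$, a value attained whenever a symmetric conference matrix of order $d$ exists. For all sufficiently large such $d$, the extremal frames are exactly the minimizers of the projective Riesz $s$-energy over all configurations of $2d$ lines, for $-2<s\le cd$ with an absolute constant $c>0$. In these dimensions they are also universally optimal among tight frames. The proofs use random rounding to turn a congruence modulo $4$ into sharp inequalities.
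\end{abstract}

\maketitle

\section{Introduction}

A finite spanning list $X=\{x_i\}_{i=1}^N$ of vectors in $\R^d$ is called a \emph{frame}. We identify a list with the $d\times N$ matrix having the $x_i$ as columns, and write $\Sc(d,N)$ for the set of all lists of $N$ unit vectors in $\R^d$. A member of $\Sc(d,N)$ is a \emph{tight frame} if $XX^T=\frac Nd I_d$. The separation of the lines spanned by its vectors is measured by the \emph{coherence}
$$\xi(X):=\max_{i\ne j}|\langle x_i,x_j\rangle|.$$
Minimizers of $\xi$ on $\Sc(d,N)$ are the \emph{Grassmannian frames} of \cite{SH03}; see \cite{CHS96, FJM18, BC20}. Minimizers of $\xi$ among tight frames are studied in \cite{HC17}.

To a function $f:[0,1]\to(-\infty,\infty]$ we attach the energy
$$E_f(X):=\sum_{i\ne j}f\big(\langle x_i,x_j\rangle^2\big),$$
where, as everywhere below, the sum runs over ordered pairs. For $f(t)=t$ and $N\ge d$ the minimizers are the tight frames \cite{BF03}. In order to find frames that are also well separated, Chen, Hardin and Saff \cite{CHS20} proposed minimizing the \emph{projective Riesz $s$-energy} $E_s:=E_{f_s}$, where
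$$f_s(t):=\begin{cases}(1-t)^{-s/2},& s>0,\\ -\log(1-t),& s=0,\\ -(1-t)^{-s/2},& -2<s<0.\end{cases}$$
For fixed $d$ and $s>d-1$, they proved that the solutions of
\begin{equation}\label{equ:problem}
\min_{X\in\Sc(d,N)}E_s(X)
\end{equation}
are nearly tight and have separation of optimal order as $N\to\infty$. They also raised the problem of minimizing $E_s$ over tight frames only.

Exact solutions of \eqref{equ:problem} are scarce. Most of those known, including the equiangular tight frames, are covered by the linear programming method of Yudin \cite{Y93} and Cohn and Kumar \cite{CK07}. They are \emph{universally optimal}, meaning that they minimize $E_f$ for every absolutely monotone $f$. Going beyond that method, Cohn and Woo \cite{CW12} settled the case of seven lines in $\R^3$ by semidefinite programming.

Our starting point is an observation in \cite[Section 7.1]{CHS20}. The best known packing of $12$ lines in $\R^6$ behaves numerically like a universal optimum, although it is not equiangular. That packing has coherence $1/\sqrt{10}$ \cite{CHS96}. We call $X\in\Sc(d,2d)$ a \emph{paired frame} if it is tight and
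\begin{equation}\label{equ:paired}
|\langle x_i,x_j\rangle|\in\Big\{0,\frac1{\sqrt{2d-2}}\Big\}\qquad(i\ne j).
\end{equation}
Tightness gives $\sum_{j\ne i}\langle x_i,x_j\rangle^2=1$, so each vector of a paired frame is orthogonal to exactly one other. Paired frames exist whenever $d-1$ is a prime power congruent to $1$ modulo $4$, that is, for $d=6,10,14,18,26,30,\dots$.

We obtain results of two kinds.

\begin{itemize}
\item \emph{Minimal energy.} In every sufficiently large even dimension in which paired frames exist, they are precisely the solutions of \eqref{equ:problem} with $N=2d$, for all $-2<s\le cd$. No tightness is assumed of the competitors. In particular,
$$\min_{X\in\Sc(d,2d)}E_s(X)=2d+4d(d-1)\Big(\frac{2d-2}{2d-3}\Big)^{s/2}\qquad(0<s\le cd).$$
Among tight frames they are universally optimal. See Theorem~\ref{thm:energy} and Corollary~\ref{cor:riesz}.

\item \emph{Least coherence.} For every even $d$, a tight frame in $\Sc(d,2d)$ has coherence at least $1/\sqrt{2d-2}$, with equality exactly for paired frames. The method also improves the Welch bound for frames of this size that are not tight, and for tight frames of other sizes. See Theorems~\ref{thm:coh} and \ref{thm:other}.
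\end{itemize}

Thus, for an infinite family of sizes at which the Welch bound is not attained, minimizing the Riesz energy produces exactly the tight frames of least coherence. The questions that remain open, including the universal optimality of the twelve lines, are stated in Remark~\ref{rem:open}.

The congruence behind these results is classical. It shows that symmetric conference matrices have order $2$ modulo $4$ \cite{B50, LS66}, and a version of it underlies the determinant bound of Ehlich \cite{E64} and Wojtas \cite{W64}. A related obstruction was used in \cite{BCS10} to bound the $1$-norm of orthogonal matrices. Here we apply the congruence to a \emph{random} sign matrix, obtained by randomized rounding in the sense of \cite{RT87}, with a bias adapted to the energy at hand. This is what makes the resulting inequalities sharp.

\section{Equiangular frame background}\label{sec:pre}

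For $X\in\Sc(d,N)$, expanding the Frobenius norm gives
\begin{equation}\label{equ:fp}
\sum_{i\ne j}\langle x_i,x_j\rangle^2=\frac{N(N-d)}{d}+\Big\|XX^T-\frac NdI_d\Big\|_F^2.
\end{equation}
For $N>d$ this implies the Welch bound \cite{W74},
\begin{equation}\label{equ:welch}
\xi(X)\ge w:=\sqrt{\frac{N-d}{d(N-1)}}.
\end{equation}
The frames attaining it are the \emph{equiangular tight frames} (ETFs). When they exist, they solve \eqref{equ:problem} \cite[Theorem 5.4]{CHS20}.

A \emph{symmetric conference matrix} of order $n$ is a symmetric matrix $C$ with zero diagonal, entries $\pm1$ elsewhere, and $C^2=(n-1)I_n$. The Gram matrices of ETFs in $\Sc(d,2d)$ are the matrices $I_{2d}+C/\sqrt{2d-1}$ with $C$ a symmetric conference matrix of order $2d$. By Lemma~\ref{lem:parity} below, there are none when $d$ is even. This obstruction is special to the real field; for $2d$ lines in $\mathbb C^d$ see \cite{G26}.

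The only external result that our proofs need is the following.

\begin{theorem}[Paley, \cite{P33}]\label{thm:paley}
If $q\equiv1\pmod 4$ is a prime power, then there is a symmetric conference matrix of order $q+1$.
\end{theorem}

Further orders are known, a recent one being $86$ \cite{V26}. Each of them yields a paired frame through a standard Kronecker product for weighing matrices (cf.\ \cite{GS79}).

\begin{lemma}\label{lem:exist}
If a symmetric conference matrix $C$ of order $d\ge2$ exists, then $\Sc(d,2d)$ contains a paired frame.
\end{lemma}

\begin{proof}
The matrix $W=C\otimes\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ is symmetric, has zero diagonal and entries in $\{0,\pm1\}$, and satisfies $W^2=(2d-2)I_{2d}$. Since its trace vanishes, $I_{2d}+W/\sqrt{2d-2}$ has eigenvalues $2$ and $0$, each of multiplicity $d$. It is therefore the Gram matrix of a tight frame in $\Sc(d,2d)$, and \eqref{equ:paired} holds.
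\end{proof}

\section{An overview of the problem on the cube}\label{sec:overview}

\subsection{From frames to matrices}
Let $N=2d\ge4$ and $X\in\Sc(d,N)$. Let $\Gamma=X^TX$, and let $P$ be an orthogonal projection of rank $d$ on $\R^N$ whose range contains that of $\Gamma$. On the range of $P$, the matrix $\Gamma$ has the same eigenvalues as $XX^T$. Hence \eqref{equ:fp} becomes
\begin{equation}\label{equ:fp2}
\sum_{i\ne j}\Gamma_{ij}^2=N+\|\Gamma-2P\|_F^2 .
\end{equation}
We shall use the normalization
\begin{equation}\label{equ:WQ}
\tau:=\frac1{N-2},\qquad W:=\tau^{-1/2}(\Gamma-I_N),\qquad Q:=\tau^{-1/2}(2P-I_N).
\end{equation}
Then $W$ is symmetric with zero diagonal, $QQ^T=(N-2)I_N$, and
\begin{equation}\label{equ:sumW}
\sum_{i\ne j}W_{ij}^2=N(N-2)+\|W-Q\|_F^2 .
\end{equation}
The frame is tight if and only if $W=Q$. It is paired if and only if, in addition, all entries of $W$ lie in $\{0,\pm1\}$.

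\subsection{From the cube to its vertices}
Let $\Cc_N$ be the cube of symmetric $N\times N$ matrices with zero diagonal and entries in $[-1,1]$. Its vertices are the matrices whose off-diagonal entries are $\pm1$. For a vertex $S$, the \emph{parity} of an index $i$ is $\prod_{k\ne i}S_{ik}$.

\begin{lemma}\label{lem:parity}
Let $4\mid N$ and let $S$ be a vertex of $\Cc_N$. If $i\ne j$ have the same parity, then $|(S^2)_{ij}|\ge2$.
\end{lemma}

\begin{proof}
The entry $(S^2)_{ij}$ is the sum of the $N-2$ signs $S_{ik}S_{jk}$ with $k\ne i,j$. Since $S_{ij}=S_{ji}$, the product of these signs is the product of the two parities, which is $1$. So an even number of them are negative, and $(S^2)_{ij}\equiv N-2\equiv2\pmod4$.
\end{proof}

Given $M\in\Cc_N$, its \emph{random rounding} is the random vertex $S$ whose entries $S_{ik}$, $i<k$, are independent with $\E S_{ik}=M_{ik}$. Put
$$u_{ik}:=1-M_{ik}^2\qquad(i\ne k).$$
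For fixed $i\ne j$, the products $S_{ik}S_{jk}$ with $k\ne i,j$ are independent. Therefore, for every $N$,
\begin{equation}\label{equ:var}
\E(S^2)_{ij}=(M^2)_{ij},\qquad \Var\,(S^2)_{ij}=\sum_{k\ne i,j}\big(u_{ik}+u_{jk}-u_{ik}u_{jk}\big).
\end{equation}

The next inequality is our main tool. It says that if many rows of $M$ are nearly orthogonal, then on average each of them must fall short of a row of signs by about one full entry.

\begin{theorem}[Parity inequality]\label{thm:parity}
Let $4\mid N$, let $M\in\Cc_N$, and let $Q$ be a real $N\times N$ matrix with $QQ^T=a^2I_N$, $a>0$. Let $J$ be a set of $n$ indices, and let $\Delta$ be the $n\times N$ matrix formed by the rows of $M-Q$ indexed by $J$. Then
\begin{equation}\label{equ:parity}
2(n-2)\sum_{i\in J}\Big(1-\sum_{k\ne i}u_{ik}\Big)\le\big(2a\|\Delta\|_F+\|\Delta\Delta^T\|_F\big)^2+2\sum_{i\in J,\ k\notin J}u_{ik}.
\end{equation}
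\end{theorem}

\begin{proof}
Let $S$ be the random rounding of $M$. Parity splits $J$ into two classes, so at least $n^2/2-n$ ordered pairs of distinct indices in $J$ have equal parity. By Lemma~\ref{lem:parity},
\begin{equation}\label{equ:count}
\sum_{i,j\in J,\ i\ne j}(S^2)_{ij}^2\ge2n(n-2).
\end{equation}
Take expectations, apply \eqref{equ:var}, and discard the terms $-u_{ik}u_{jk}$. For $i\in J$, the number $u_{ik}$ occurs $2(n-2)$ times if $k\in J$ and $2(n-1)$ times otherwise. Thus
$$2n(n-2)\le\sum_{i,j\in J,\ i\ne j}(M^2)_{ij}^2+2(n-2)\sum_{i\in J}\sum_{k\ne i}u_{ik}+2\sum_{i\in J,\ k\notin J}u_{ik}.$$
Let $Q_J$ consist of the rows of $Q$ indexed by $J$. The numbers $(M^2)_{ij}$ in the first sum are the off-diagonal entries of $Q_J\Delta^T+\Delta Q_J^T+\Delta\Delta^T$. This matrix has Frobenius norm at most $2a\|\Delta\|_F+\|\Delta\Delta^T\|_F$.
\end{proof}

\section{Large $N$ behavior of nearly flat matrices}\label{sec:large}

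For a real symmetric matrix $W$ with zero diagonal, set
$$v_{ik}:=(1-W_{ik}^2)^2,\qquad V_i:=\sum_{k\ne i}v_{ik},\qquad V(W):=\sum_{i=1}^NV_i .$$
No bound is imposed on the entries of $W$. The matrix of a paired frame has $V(W)=N$, and the purpose of this section is to show that this value is optimal.

\begin{theorem}\label{thm:quartic}
There are absolute constants $\Lambda>0$ and $N_0$ with the following property. Let $N\ge N_0$ be divisible by $4$, let $W$ be a real symmetric $N\times N$ matrix with zero diagonal, and let $Q$ be a real $N\times N$ matrix with $QQ^T=(N-2)I_N$. Then
$$V(W)+\Lambda\|W-Q\|_F^2\ge N.$$
Equality holds only if $W=Q$ and all entries of $W$ lie in $\{0,\pm1\}$.
\end{theorem}

Call an off-diagonal entry of $W$ \emph{small} if $|W_{ik}|\le1/2$, and \emph{large} otherwise. Throughout this section, Theorem~\ref{thm:parity} is applied with $a=\sqrt{N-2}$ to the matrix $M\in\Cc_N$ given by
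$$M_{ik}:=\begin{cases}2W_{ik},&W_{ik}\text{ small},\\ \sgn W_{ik},&W_{ik}\text{ large}.\end{cases}$$
Then $e_{ik}:=|M_{ik}-W_{ik}|$ is the distance from $W_{ik}$ to $\{0,\pm1\}$. With the subscripts suppressed, we have
\begin{equation}\label{equ:entry}
\begin{aligned}
&u=1-4e^2,&\quad &v=1-2e^2+e^4\ge\tfrac9{16}&\quad&\text{for small entries},\\
&u=0,& &v=(1+|W|)^2e^2\ge\tfrac94e^2&&\text{for large entries}.
\end{aligned}
\end{equation}
The quantity $\sigma:=v-u-2e^2$ equals $e^4$ for small entries and is at least $e^2/4$ for large ones. In both cases
\begin{equation}\label{equ:sigma}
0\le\sigma\le v,\qquad e^2\le\tfrac43\sqrt{\sigma v}.
\end{equation}

We first prove a rough structural statement.

\begin{lemma}\label{lem:rough}
Consider a sequence of pairs $(W,Q)$ as in Theorem~\ref{thm:quartic}, with $N\to\infty$ through multiples of $4$. If $V(W)\le N$ and $\|W-Q\|_F^2=o(N)$, then
$$\sum_{i\ne k}e_{ik}^2=o(N).$$
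\end{lemma}

\begin{proof}
Let $J=\{i:V_i\le N^{1/4}\}$, so that $n=|J|\ge N-N^{3/4}$. Put $\varepsilon=N^{-1/8}$, which we may assume is less than $1/2$. Write the rows of $M-W$ indexed by $J$ as $A+B$. Here $A$ keeps the off-diagonal positions $(i,k)$ with $k\in J$ and $\big||W_{ik}|-1\big|\ge\varepsilon$, and $B$ keeps all other positions. Set
$$\|A\|_F^2=\alpha N,\qquad\|B\|_F^2=\beta N,\qquad U=\sum_{i\in J}\sum_{k\ne i}u_{ik}.$$
Since $u+2e^2\le v$, we have $U\le N$ and $\alpha+\beta\le1/2$. We shall estimate from both sides the quantity
\begin{equation}\label{equ:R}
R:=V(W)-U-2(\alpha+\beta)N=\sum_{i\in J}\sum_{k\ne i}\sigma_{ik}+\sum_{i\notin J}V_i .
\end{equation}

Let $(i,k)$ be an off-diagonal position kept by $B$. If $k\in J$, then $|W_{ik}|>1-\varepsilon$, so $\sigma_{ik}\ge(2-4\varepsilon)e_{ik}^2$. If $k\notin J$, then the last sum in \eqref{equ:R} contains the term $v_{ki}\ge2e_{ik}^2$. Hence
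\begin{equation}\label{equ:Rlow}
R\ge(2-4\varepsilon)\beta N.
\end{equation}

At the positions kept by $A$, \eqref{equ:entry} gives $e\le v/\varepsilon$. By the symmetry of $W$, every row and every column of $A$ therefore has $\ell_1$ norm at most $N^{3/8}$, and so the operator norm satisfies $\|A\|\le N^{3/8}$. The matrix $\Delta$ of Theorem~\ref{thm:parity} is $A+B+Z$, where $\|Z\|_F\le\|W-Q\|_F=o(\sqrt N)$. In particular $\|A+Z\|=o(\sqrt N)$. From the identity
$$\Delta\Delta^T=BB^T+(A+Z)\Delta^T+B(A+Z)^T$$
we obtain
$$\|\Delta\|_F\le\big(\sqrt{\alpha+\beta}+o(1)\big)\sqrt N,\qquad\|\Delta\Delta^T\|_F\le(\beta+o(1))N.$$
Dividing \eqref{equ:parity} by $2(n-2)=(2-o(1))N$ now gives
$$N-U\le\frac N2\big(2\sqrt{\alpha+\beta}+\beta\big)^2+o(N).$$
Since $V(W)\le N$ and $\sqrt2+\frac14<\frac53$, it follows that
$$R\le\Big(2\sqrt{\alpha+\beta}+\frac\beta2\Big)\beta N+o(N)\le\frac53\beta N+o(N).$$

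Comparison with \eqref{equ:Rlow} shows that $\beta=o(1)$, and hence $R=o(N)$. By \eqref{equ:sigma} and \eqref{equ:R} we have $\sum_{i\ne k}\sigma_{ik}\le R$. The Cauchy--Schwarz inequality then yields $\sum_{i\ne k}e_{ik}^2\le\frac43\sqrt{R\,V(W)}=o(N)$.
\end{proof}

To pass from this to an exact inequality, we apply Theorem~\ref{thm:parity} again, to a set of rows for which the errors are multiplicative.

\begin{proof}[Proof of Theorem~\ref{thm:quartic}]
Write $\rho=\|W-Q\|_F^2$. If the theorem is false, then for every positive integer $m$ there is a pair $(W,Q)$ of order $N\ge m$, $4\mid N$, such that
\begin{equation}\label{equ:contra}
V(W)+m\rho\le N,
\end{equation}
and such that either $\rho>0$ or some $e_{ik}>0$. We let $m\to\infty$. Lemma~\ref{lem:rough} applies to this sequence, and so $\|M-Q\|_F=o(\sqrt N)$.

Let $z_i$ be the number of small entries in row $i$, and let $n_0$ be the number of rows with $z_i=0$. In these rows all $u_{ik}$ vanish. Applying \eqref{equ:parity} to them gives $2n_0(n_0-2)\le o(N^2)$, so $n_0=o(N)$. Also, by \eqref{equ:entry},
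$$\sum_iz_i\le V(W)+2\sum_{i\ne k}e_{ik}^2\le N+o(N).$$
Now take $J=\{i:z_i\le1\}$ and $n=|J|$. Then
$$N-n\le\sum_{i\notin J}(z_i-1)=\sum_iz_i-N+n_0\le o(N).$$

Let $\omega$ and $\lambda$ be the sums of $e_{ik}^2$ over the small and the large entries, respectively, in the rows of $J$. Put $z=\sum_{i\notin J}z_i$. For this set $J$ the quantities in \eqref{equ:parity} satisfy
\begin{gather*}
\sum_{i\in J}\Big(1-\sum_{k\ne i}u_{ik}\Big)=n_0+4\omega,\qquad\sum_{i\in J,\ k\notin J}u_{ik}\le z,\\
\|\Delta\|_F^2\le\big(\sqrt{\omega+\lambda}+\sqrt\rho\big)^2\le\tfrac{26}{25}(\omega+\lambda)+26\rho .
\end{gather*}
The bound by $z$ uses the symmetry of $W$. Since $\|\Delta\Delta^T\|_F\le\|\Delta\|_F^2$ and
$$\frac{(2a+\|\Delta\|_F)^2}{2(n-2)}\longrightarrow2,$$
inequality \eqref{equ:parity} shows that for all large $m$
$$n_0+4\omega\le\tfrac{21}{10}(\omega+\lambda)+53\rho+\tfrac1{100}z.$$
Subtracting $\frac{21}{10}\omega$ and multiplying by $\frac{20}{19}$, we get
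\begin{equation}\label{equ:local}
n_0+2\omega\le\tfrac{42}{19}\lambda+56\rho+\tfrac1{95}z .
\end{equation}

On the other hand, \eqref{equ:entry} gives $\sum_{i\in J}V_i\ge n-n_0-2\omega+\frac94\lambda$. For $i\notin J$ we have $z_i\ge2$, and so $V_i\ge\frac9{16}z_i\ge1+\frac1{16}z_i$. Adding these bounds and using \eqref{equ:local},
$$V(W)\ge N+\big(\tfrac94-\tfrac{42}{19}\big)\lambda+\big(\tfrac1{16}-\tfrac1{95}\big)z-56\rho .$$
Both coefficients in parentheses are positive. For large $m$, \eqref{equ:contra} therefore forces $\lambda=z=\rho=0$. Then $J$ contains every index, and \eqref{equ:local} gives $\omega=0$. So $\rho$ and all the $e_{ik}$ vanish, a contradiction.
\end{proof}

\section{Minimal energy of $2d$ lines}\label{sec:energy}

In this section $N=2d$ and $\tau=1/(2d-2)$. The energy of a paired frame is
$$L_f:=Nf(0)+N(N-2)f(\tau).$$
We call $f$ \emph{admissible} if it is continuous on $[0,1)$, satisfies $f''>0$ and $f'''\ge0$ on $(0,1)$, and has $f(1)=\lim_{t\to1^-}f(t)$. By strict convexity,
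$$\kappa_f:=f(0)-f(\tau)+\tau f'(\tau)>0.$$

\begin{theorem}\label{thm:energy}
Let $\Lambda$ and $N_0$ be as in Theorem~\ref{thm:quartic}, let $d\ge N_0/2$ be even, and let $f$ be admissible. Let $X\in\Sc(d,2d)$, and suppose that at least one of the following holds:
\begin{enumerate}
\item[(i)] $X$ is tight;
\item[(ii)] $\Lambda\kappa_f\le\tau f'(\tau)$.
\end{enumerate}
Then $E_f(X)\ge L_f$, with equality if and only if $X$ is a paired frame.
\end{theorem}

\begin{proof}
As in \cite{Y93, CK07}, we bound $f$ from below by a Hermite interpolant. The quadratic
$$h(t)=f(\tau)+f'(\tau)(t-\tau)+\kappa_f(1-t/\tau)^2$$
agrees with $f$ at $0$, and agrees with $f$ to first order at $\tau$. For $0\le t<1$ the remainder formula gives $f(t)-h(t)=\frac16f'''(\zeta)\,t(t-\tau)^2$ for some $\zeta\in(0,1)$. Hence $f\ge h$ on $[0,1]$.

Let $W$ and $Q$ be as in \eqref{equ:WQ} and put $\rho=\|W-Q\|_F^2$. We have $\langle x_i,x_j\rangle^2=\tau W_{ij}^2$, and \eqref{equ:sumW} says that $\sum_{i\ne j}(W_{ij}^2-1)=\rho-N$. Therefore
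\begin{align*}
E_f(X)&\ge N(N-1)f(\tau)+\tau f'(\tau)(\rho-N)+\kappa_fV(W)\\
&=L_f+\kappa_f\big(V(W)-N\big)+\tau f'(\tau)\rho\\
&\ge L_f+\kappa_f\big(V(W)+\Lambda\rho-N\big).
\end{align*}
The last step uses $\rho=0$ in case (i), and the hypothesis on $f$ in case (ii). By Theorem~\ref{thm:quartic}, $E_f(X)\ge L_f$, and equality forces $X$ to be paired. Conversely, paired frames have energy $L_f$.
\end{proof}

\begin{corollary}\label{cor:riesz}
There are absolute constants $c>0$ and $d_0$ such that the following holds for every even $d\ge d_0$ for which $\Sc(d,2d)$ contains a paired frame.
\begin{enumerate}
\item[(i)] For $-2<s\le cd$, the minimizers of $E_s$ on $\Sc(d,2d)$ are precisely the paired frames.
\item[(ii)] Among tight frames in $\Sc(d,2d)$, the paired frames minimize $E_f$ for every absolutely monotone $f$. For every $s>-2$ they are the only minimizers of $E_s$ among tight frames.
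\end{enumerate}
This applies in particular to $d=q+1\ge d_0$ with $q\equiv1\pmod4$ a prime power.
\end{corollary}

\begin{proof}
For $s>-2$, the derivative $f_s'(t)$ is a positive multiple of $(1-t)^{-1-s/2}$, so $f_s$ is admissible. By convexity, $\kappa_{f_s}\le\tau\big(f_s'(\tau)-f_s'(0)\big)$. Bernoulli's inequality then gives
$$\frac{\kappa_{f_s}}{\tau f_s'(\tau)}\le1-(1-\tau)^{1+s/2}\le\frac{\max\{1,1+s/2\}}{2d-2}.$$
The right side is at most $1/\Lambda$ if $s\le2d/\Lambda$ and $d\ge\Lambda+2$. So (i) follows from Theorem~\ref{thm:energy}(ii).

An absolutely monotone function is either admissible or affine, and in the affine case $E_f$ is constant on tight frames by \eqref{equ:fp}. So (ii) follows from Theorem~\ref{thm:energy}(i). The last assertion comes from Theorem~\ref{thm:paley} and Lemma~\ref{lem:exist}.
\end{proof}

\begin{remark}
For a configuration with two distances, the theorem of Cohn and Kumar \cite{CK07} requires at least a projective $2$-design. Such a design in $\R^d$ has at least $d(d+1)/2$ lines, so that theorem does not apply to paired frames with $d\ge4$.
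\end{remark}

\section{Optimal configurations as tight frames}\label{sec:frames}

The three theorems of this section do not require $d$ to be large. The first should be compared with the Welch bound, which for $N=2d$ reads $\xi(X)\ge1/\sqrt{2d-1}$.

\begin{theorem}[Least coherence]\label{thm:coh}
Let $d$ be even and $X\in\Sc(d,2d)$.
\begin{enumerate}
\item[(i)] If $X$ is tight, then $\xi(X)\ge1/\sqrt{2d-2}$, with equality if and only if $X$ is paired.
\item[(ii)] If $d\ge4$, then $\xi(X)>1/\sqrt{2d-5/4}$, whether or not $X$ is tight.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $N=2d$, $a=1/\xi(X)$, and $M=a(\Gamma-I_N)\in\Cc_N$.

(i) Here $M^2=a^2I_N$, so the sum $r=\sum_{k\ne i}u_{ik}=N-1-a^2$ is the same for every row. Taking expectations in \eqref{equ:count} with $n=N$ and using \eqref{equ:var},
$$2N(N-2)\le2N(N-2)r-\sum_{i,j,k\text{ distinct}}u_{ik}u_{jk}.$$
Hence $r\ge1$, that is, $a^2\le N-2$. If $r=1$, the last sum vanishes. Each column then contains exactly one nonzero $u_{ik}$, and it equals $1$, so $X$ is paired. The converse is clear.

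(ii) Let $Q=a(2P-I_N)$, $\Delta=M-Q$, and $U=\sum_{i\ne k}u_{ik}$. By \eqref{equ:fp2},
$$U+\|\Delta\|_F^2=N(N-1-a^2).$$
In particular $a^2\le N-1$. Suppose that $a^2\ge N-5/4$. Then $U+\|\Delta\|_F^2\le N/4$, and
$$(2a+\|\Delta\|_F)^2\le\big(2\sqrt{N-1}+\tfrac12\sqrt N\big)^2\le K:=\tfrac{25}4N-5.$$
Since $K\ge2(N-2)$, inequality \eqref{equ:parity} with $n=N$ gives
$$2N(N-2)\le2(N-2)U+K\|\Delta\|_F^2\le KN/4.$$
This means $7N\le44$, which is false for $N\ge8$.
\end{proof}

Combining Theorem~\ref{thm:coh}(i) with Corollary~\ref{cor:riesz}(i), we find that the two optimization problems have the same solutions.

\begin{corollary}
For $d$ as in Corollary~\ref{cor:riesz} and $-2<s\le cd$, a configuration minimizes $E_s$ on $\Sc(d,2d)$ if and only if it is a tight frame whose coherence is least among tight frames.
\end{corollary}

For sufficiently steep potentials, the conclusion of Theorem~\ref{thm:energy}(i) holds in every even dimension, including $d=6$.

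\begin{theorem}[Steep potentials]\label{thm:steep}
Let $d$ be even and let $X\in\Sc(d,2d)$ be tight. Let $f(t)=t^{p/2}$ with $p\ge6$, or let $f=f_s$ with $s\ge14(d-1)$. Then $E_f(X)\ge L_f$, with equality if and only if $X$ is paired.
\end{theorem}

\begin{proof}
Let $W$ be as in \eqref{equ:WQ} and put $y_{ij}=W_{ij}^2$. For real $k\ge1$, \eqref{equ:sumW} gives
$$m_k:=\sum_{i\ne j}y_{ij}^k-N(N-2)=\sum_{i\ne j}\big(y_{ij}^k-y_{ij}\big).$$
Lemma~\ref{lem:six} in the Appendix states that $m_3\ge0$, with equality only if $X$ is paired. For $y\ge0$ the quotient $(y^r-1)/r$ is nondecreasing in $r>0$. Hence $m_k\ge\frac{k-1}2m_3$ for $k\ge3$. For $f(t)=t^{p/2}$ we have $E_f(X)-L_f=\tau^{p/2}m_{p/2}$, which settles this case.

Next write $f_s(t)=\sum_{k\ge0}c_kt^k$, where all $c_k>0$. For $s\ge14(d-1)$,
$$\frac{c_4}{c_2}=\frac{(s+4)(s+6)}{48}\ge(2d-2)^2=\tau^{-2}.$$
Since $y^2+y^4\ge2y^3$, we conclude that
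$$E_s(X)-L_{f_s}=\sum_{k\ge2}c_k\tau^km_k\ge c_2\tau^2(m_2+m_4)\ge2c_2\tau^2m_3,$$
and the claim follows.
\end{proof}

Random rounding is not confined to $N=2d$. For a real ETF, the number $b$ in the next theorem is an integer with the same parity as $N$. This is one of the classical integrality conditions (cf.\ \cite{STDH07}), and the theorem makes it quantitative.

\begin{theorem}[Other sizes]\label{thm:other}
Let $N>d\ge2$, let $w$ be the Welch bound \eqref{equ:welch}, and put $b=(N-2d)/(dw)$. Let $\eta\in[0,1]$ be the distance from $b$ to $N+2\Z$. Then every tight frame $X\in\Sc(d,N)$ satisfies
$$\xi(X)^2\ge w^2\Big(1+\frac\eta{4N}\Big).$$
\end{theorem}

\begin{proof}
Put $\theta=w/\xi(X)\le1$ and $M=(X^TX-I_N)/\xi(X)\in\Cc_N$. By tightness, $(M^2)_{ij}=b\theta M_{ij}$ for $i\ne j$. By \eqref{equ:fp}, the average of $M_{ij}^2$ over $i\ne j$ is $\theta^2$.

Let $S$ be the random rounding of $M$, and let $Y=(S^2)_{ij}$ with $i\ne j$. Then $Y\in N+2\Z$. Choose $l\in N+2\Z$ with $l\le\E Y\le l+2$. Since $(Y-l)(Y-l-2)\ge0$, we have $\Var Y\ge(\E Y-l)(l+2-\E Y)$, and this is at least the distance from $\E Y$ to $N+2\Z$. That set is symmetric about $0$, so
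$$\Var Y\ge\eta-|b|\big(1-\theta|M_{ij}|\big)\ge\eta-|b|\big(1-\theta^2M_{ij}^2\big).$$
Averaging over $i\ne j$ and using \eqref{equ:var},
$$2(N-2)(1-\theta^2)\ge\eta-|b|(1-\theta^4)\ge\eta-2|b|(1-\theta^2).$$
Finally, $d(N-d)\ge N-1$ gives $|b|\le|N-2d|\le N$. Hence $1-\theta^2\ge\eta/(4N)$, which implies the claim.
\end{proof}

Table~\ref{tab:summary} lists the problems that are solved by paired frames.

\begin{table}[htb]
\caption{Optimality of paired frames in $\Sc(d,2d)$, $d$ even, when they exist}\label{tab:summary}
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Quantity minimized & Competitors & Dimensions\\
\hline\hline
$E_s$, $-2<s\le cd$ & all configurations & $d\ge d_0$\\
\hline
$E_f$, $f$ absolutely monotone & tight frames & $d\ge d_0$\\
\hline
$E_s$, $s\ge14(d-1)$ & tight frames & all\\
\hline
$\sum_{i\ne j}|\langle x_i,x_j\rangle|^p$, $p\ge6$ & tight frames & all\\
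\hline
coherence & tight frames & all
\end{tabular}
\end{table}

\begin{remark}\label{rem:open}
We have not evaluated the constants $c$ and $d_0$, and the universal optimality of twelve lines in $\R^6$ suggested in \cite{CHS20} remains open. For that size we have shown that the least coherence of a tight frame is $1/\sqrt{10}$, and that paired frames minimize $E_s$ among tight frames for all $s\ge70$. We also do not know whether paired frames with $d\ge6$ are Grassmannian. When they exist, Theorem~\ref{thm:coh}(ii) confines the largest value of $\xi^{-2}$ on $\Sc(d,2d)$ to the interval $[2d-2,\,2d-5/4)$.
\end{remark}

\appendix
\section{}

\subsection{The sixth moment}
Here we prove the inequality used in Theorem~\ref{thm:steep}. The quadratic term that made Section~\ref{sec:large} asymptotic is now estimated one pair of rows at a time.

\begin{lemma}\label{lem:six}
Let $4\mid N$, and let $W$ be a real symmetric matrix with zero diagonal and $W^2=(N-2)I_N$. Then $\sum_{i\ne j}W_{ij}^6\ge N(N-2)$, with equality only if all entries of $W$ lie in $\{0,\pm1\}$.
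\end{lemma}

\begin{proof}
Define $M\in\Cc_N$ by $M_{ij}=\frac32W_{ij}$ if $|W_{ij}|\le\frac23$, and $M_{ij}=\sgn W_{ij}$ otherwise. Let $\Delta=M-W$, let $\delta_i$ be the Euclidean norm of its $i$th row, and put
$$g_i=\min\{1,\delta_i^2/2\},\qquad g=\sum_ig_i\le\tfrac12\|\Delta\|_F^2 .$$
Since $\Delta$ is symmetric with zero diagonal, $\delta_i^2\le\sum_{j\ne i}\delta_j^2$. It follows that $g_i\le\sum_{j\ne i}g_j$. Thus $g_i\le g/2$ and $\sum_ig_i^2\le g^2/2$.

Let $S$ be the random rounding of $M$, and put $T=S^2-\Delta^2$. If $i\ne j$ have the same parity, then
$$T_{ij}^2\ge4(1-g_i)(1-g_j).$$
Indeed, this is trivial if $g_i=1$ or $g_j=1$. Otherwise Lemma~\ref{lem:parity} gives $|T_{ij}|\ge2-\delta_i\delta_j\ge(1-g_i)+(1-g_j)$. Summing over the two parity classes,
\begin{align*}
\sum_{i\ne j}T_{ij}^2&\ge2(N-g)^2-4\sum_i(1-g_i)^2\\
&=2(N-2)(N-2g)+2g^2-4\sum_ig_i^2\ \ge\ 2(N-2)\big(N-\|\Delta\|_F^2\big).
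\end{align*}
For $i\ne j$ we have $\E T_{ij}=(W\Delta+\Delta W)_{ij}$. By \eqref{equ:var},
$$\E\sum_{i\ne j}T_{ij}^2\le4(N-2)\|\Delta\|_F^2+2(N-2)\sum_{i\ne j}u_{ij}.$$
Together these two estimates give
\begin{equation}\label{equ:three}
\sum_{i\ne j}\big(u_{ij}+3\Delta_{ij}^2\big)\ge N.
\end{equation}

With $x=|W_{ij}|$, the summand in \eqref{equ:three} equals $1-\frac32x^2$ for $x\le\frac23$, and $3(1-x)^2$ for $x>\frac23$. In both cases it is at most
$$1-\tfrac32x^2+\tfrac12x^6=\tfrac12(1-x)^2(1+x)^2(2+x^2),$$
with equality only for $x\in\{0,1\}$. In the second case this holds because $\frac12(1+x)^2(2+x^2)>\frac{275}{81}>3$. Since $\sum_{i\ne j}W_{ij}^2=N(N-2)$, we arrive at
$$N\le N(N-1)-\tfrac32N(N-2)+\tfrac12\sum_{i\ne j}W_{ij}^6,$$
which is the assertion.
\end{proof}

\end{document}
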